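\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\au}{a_{\boldsymbol{u}}}
\newcommand{\Mad}{\mathcal{M}_{ad}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title[Error estimates for optimal control of poroelasticity]
{A short proof of the a priori error estimates for distributed optimal control of poroelasticity equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the $O(h^s+\Delta t)$ control and state error estimates of Khan, Lee and Singh for the optimal control of Biot's model by a fluid source. The scheme and the hypotheses are theirs: conforming inf-sup stable elements, backward Euler steps, variational discretization, a storage coefficient $s_0\ge0$, initial errors of order $h^s$ in $H^1$, and an optimal state and adjoint in $H^1(0,T;H^{1+s}(\Omega))$ with $0<s\le1$. We show that, up to an interpolation error, the state error is the response of the scheme to a small fluid source. One elementary energy inequality for this response then gives both estimates. The proof needs no discrete adjoint state, discrete Schur complement or Gronwall inequality.
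\end{abstract}

\maketitle

\section{Introduction}
A saturated porous solid deforms when its pore fluid is pressurized, and the deformation in turn drives a flow. Biot's model \cite{Biot} is the standard linear description of this coupling in soils, rocks and living tissue. When fluid can be injected or withdrawn, one may ask which source steers the medium towards a prescribed state, and how accurately that source can be computed. Khan, Lee and Singh \cite{KLS} answered the second question for a two-field finite element scheme. Our purpose is to simplify the proof of their result.

\subsection{Biot's consolidation model}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Its boundary is partitioned in two ways, $\partial\Omega=\Gamma_d\cup\Gamma_t=\Gamma_p\cup\Gamma_f$, with $|\Gamma_d|,|\Gamma_t|,|\Gamma_p|>0$. In the formulation of \cite{KLS} the momentum balance is differentiated in time, so that the displacement $\bu$ and the pressure $p$ solve
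\begin{equation}\label{eq:biot}
\begin{aligned}
-\dive(\mathcal C\epsilon(\dot\bu))+\alpha\nabla\dot p&=\bff,\\
s_0\dot p+\alpha\dive\dot\bu-\dive(\kappa\nabla p)&=-m
\end{aligned}
\qquad\text{in }(0,T]\times\Omega .
\end{equation}
Here $\epsilon$ is the symmetric gradient, $\mathcal C\epsilon(\bu)=2\mu\epsilon(\bu)+\lambda(\dive\bu)\boldsymbol I$ with $\mu,\lambda>0$, $\alpha>0$, $s_0\ge0$, and $\kappa$ is a constant symmetric positive definite matrix. The displacement vanishes on $\Gamma_d$ and the pressure on $\Gamma_p$. Homogeneous natural conditions hold on $\Gamma_t$ and $\Gamma_f$. The fluid source $m$ is the control.

The error analysis of two-field schemes for the uncontrolled model goes back to Murad and Loula \cite{ML}; see also \cite{EM,RGHZ}. Bociu and Strikwerda \cite{BS} obtained optimal controls and optimality conditions for $s_0=0$. Error estimates for the control problem were proved in \cite{KLS}. Lee then treated thermo-poroelasticity by means of a discrete Schur complement, or effective mass form \cite{LeeT}. In \cite{LeeL} he combined an effective mass with the duality technique of Meidner and Vexler \cite{MV} to analyze a total pressure scheme. That work addresses low regularity and robustness in $\lambda$, which we do not consider. All three papers \cite{KLS,LeeT,LeeL} introduce and analyze a discrete adjoint problem.

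\subsection{Primary contributions}
Let $(\bu,p,\bar m)$ and $(U,P,M)$ be the continuous and discrete optimal solutions. The main result of \cite{KLS}, Theorems~4.4 and~4.5 there, is that
\begin{multline}\label{eq:main}
\|\bar m-M\|_{L^2(0,T;L^2)}
+\max_{1\le k\le N}\bigl(\|\bu(t_k)-U^k\|_{H^1}+\|p(t_k)-P^k\|_{L^2}\bigr)\\
+\|\bu-U\|_{L^2(0,T;H^1)}+\|p-P\|_{L^2(0,T;L^2)}\le C(h^s+\Delta t),
\end{multline}
provided that the optimal state and its adjoint lie in $H^1(0,T;H^{1+s})$, $0<s\le1$, and that the discretization satisfies \eqref{eq:infsup-h}--\eqref{eq:init} below. The proof in \cite{KLS} projects $\bu$ and $p$ separately. This leaves a residual in the momentum equation, which is accumulated in time and controlled by summation by parts and a discrete Gronwall inequality. That argument is invoked three more times: twice for discrete adjoint states and once for the change of control. We prove \eqref{eq:main} under the same hypotheses from two observations.
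\begin{itemize}
\item \emph{The state error is generated by a fluid source.} We use a coupled projection of the exact state, translated so that it starts at the discrete initial value. Its difference from the discrete state has zero initial value and zero momentum residual. It is therefore estimated by the bound that shows the discrete control-to-state map to be continuous (Lemmas~\ref{lem:stab} and~\ref{lem:state}).
\item \emph{The adjoint is needed only as a test function.} We insert an interpolant of the exact adjoint into the discrete state equation. This bounds the control error directly, and no discrete adjoint has to be defined or estimated (Theorem~\ref{thm:control}).
\end{itemize}
The same proof bounds the pressure error in $L^2(0,T;H^1)$. It also shows that the discrete inf-sup condition is needed for only one term of \eqref{eq:main} (Remark~\ref{rem:infsup}).

The individual tools are classical, and our contribution is the way they are combined. The coupled projection and the energy test come from the analysis of the uncontrolled model \cite{ML,EM,RGHZ}. Adding two variational inequalities is the argument of Falk \cite{Falk} and Hinze \cite{Hinze}. Testing with an interpolated dual solution is familiar from discontinuous Galerkin time stepping \cite[Chapter~12]{Thomee} and from a posteriori analysis \cite{BR}.

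\subsection{Organization of the paper}
Section~\ref{sec:wp} sets up the control problem. Its results are known, and we include their proofs so that nothing depends on a lemma of \cite{KLS}. Section~\ref{sec:disc} describes the scheme and proves the energy inequality. Section~\ref{sec:err} proves \eqref{eq:main}.

\section{Well-posedness}\label{sec:wp}

\subsection{Notations}
We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\Omega)$. The inner product and norm of $L^2((0,T)\times\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. These symbols apply to any number of components, and $L^2_tW$ means $L^2(0,T;W)$. Let
\[
\bV=\{\bv\in H^1(\Omega)^d:\bv|_{\Gamma_d}=0\},\quad
Q=\{q\in H^1(\Omega):q|_{\Gamma_p}=0\},\quad X=\bV\times Q,
\]
and
\[
\au(\bu,\bv)=(\mathcal C\epsilon(\bu),\epsilon(\bv)),\quad
b(q,\bv)=-\alpha(q,\dive\bv),\quad a_p(p,q)=(\kappa\nabla p,\nabla q).
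\]
By the Korn and Poincar\'e inequalities, the energy norms $\|\cdot\|_{\au}$ on $\bV$ and $\|\cdot\|_{a_p}$ on $Q$ are equivalent to $\|\cdot\|_1$. We give $Q'$ the norm dual to $\|\cdot\|_{a_p}$, and $L^2(\Omega)$ embeds continuously in $Q'$. Because of the traction boundary $\Gamma_t$, the classical inf-sup inequality holds on all of $L^2(\Omega)$:
\begin{equation}\label{eq:infsup}
\|q\|_0\le C\sup_{0\ne\bv\in\bV}\frac{b(q,\bv)}{\|\bv\|_1}\qquad\forall q\in L^2(\Omega).
\end{equation}
The components of a pair are written $z=(z_u,z_p)$, and we set
\begin{align*}
B(y,z)&=\au(y_u,z_u)+b(y_p,z_u)+b(z_p,y_u)-s_0(y_p,z_p),\\
A(y,z)&=a_p(y_p,z_p).
\end{align*}
Both forms are symmetric and bounded on $X$, and $B$ is bounded on $\bV\times L^2(\Omega)$. Constants $C$ may depend on the domain, on $T$, on the coefficients of the model and of the cost, and on the constants in \eqref{eq:infsup-h}--\eqref{eq:init}. They never depend on $h$ or $\Delta t$.

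\subsection{Existence of weak solutions}
Let $y_0=(\bu_0,p_0)\in X$ and $\bff,m\in L^2_tL^2$. A weak solution of \eqref{eq:biot} is a pair $y=(\bu,p)\in H^1(0,T;\bV\times L^2(\Omega))\cap L^2_tX$ with $y(0)=y_0$ such that, for almost every $t$,
\begin{equation}\label{eq:state}
B(\dot y,z)-A(y,z)=(\bff,z_u)+(m,z_p)\qquad\forall z\in X.
\end{equation}

We use the following standard fact (see \cite[Th\'eor\`eme~3.6]{Brezis}, applied to a quadratic functional). Let $Q$ be densely and continuously embedded in a Hilbert space $H$, and let $a_p$ be symmetric, bounded and coercive on $Q$. For $p_0\in Q$ and $G\in L^2_tH'$ there is exactly one $p\in H^1(0,T;H)\cap L^2_tQ$ with $p(0)=p_0$ and $(\dot p,q)_H+a_p(p,q)=G(q)$ for all $q\in Q$ and almost every $t$. It depends continuously on $(p_0,G)$. The reduction of Biot's model to such an equation can be found in Showalter \cite{Showalter}, and for the differentiated system in \cite[Section~2.2]{LeeT}.

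\begin{theorem}\label{thm:wp}
Problem \eqref{eq:state} has a unique weak solution $y(m)$. The map $m\mapsto y(m)$ is affine and continuous from $L^2_tL^2$ to $L^2_tX$.
\end{theorem}

\begin{proof}
Define $Eq,\bu_f(t)\in\bV$ by $\au(Eq,\bv)=-b(q,\bv)$ and $\au(\bu_f,\bv)=(\bff,\bv)$ for all $\bv\in\bV$. By \eqref{eq:infsup}, $(p,q)_H=\au(Ep,Eq)+s_0(p,q)$ is an equivalent inner product on $H=L^2(\Omega)$. Taking $z=(\bv,0)$ and $z=(0,q)$, we see that \eqref{eq:state} is equivalent to
\[
\dot\bu=E\dot p+\bu_f,\qquad
(\dot p,q)_H+a_p(p,q)=b(q,\bu_f)-(m,q)\quad\forall q\in Q.
\]
The second equation determines $p$ by the fact above. Integrating the first gives $\bu$.
\end{proof}

\subsection{Existence of optimal control and optimality conditions}
Fix $y_0$, $\bff$, a target $y_C=(\bu_C,p_C)\in L^2_tL^2$, weights $\alpha_{\bu,C},\alpha_{p,C}\ge0$ and $\gamma>0$, and real bounds $m_a<m_b$. Put $\Lambda z=(\alpha_{\bu,C}z_u,\alpha_{p,C}z_p)$ and
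\begin{gather*}
J(y,m)=\tfrac12\langle\Lambda(y-y_C),y-y_C\rangle+\tfrac\gamma2\|m\|^2,\\
\Mad=\{m\in L^2_tL^2:m_a\le m\le m_b\text{ a.e.}\}.
\end{gather*}
The control problem is to minimize $j(m)=J(y(m),m)$ over $\Mad$. The adjoint $\phi=(\bw,r)$ of a state $y$ is defined by $\phi(T)=0$ and
\begin{equation}\label{eq:adjoint}
-B(\dot\phi,z)-A(\phi,z)=(\Lambda(y-y_C),z)\qquad\forall z\in X.
\end{equation}
After the substitution $t\mapsto T-t$ this has the form \eqref{eq:state}, so $\phi$ exists and is unique.

\begin{theorem}\label{thm:opt}
There is a unique optimal control $\bar m$. If $\phi=(\bw,r)$ is the adjoint of $y=y(\bar m)$, then
\begin{equation}\label{eq:vi}
\langle\gamma\bar m+r,m-\bar m\rangle\ge0\qquad\forall m\in\Mad.
\end{equation}
\end{theorem}

\begin{proof}
The functional $j$ is continuous and quadratic, and its quadratic part is at least $\frac\gamma2\|m\|^2$. By the projection theorem it has a unique minimizer $\bar m$ on the nonempty closed convex set $\Mad$. For $m\in\Mad$ and $\zeta=y(m)-y$,
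\[
0\le j'(\bar m)(m-\bar m)=\langle\Lambda(y-y_C),\zeta\rangle+\gamma\langle\bar m,m-\bar m\rangle .
\]
Test \eqref{eq:adjoint} with $\zeta$ and integrate by parts, using $\zeta(0)=\phi(T)=0$. By \eqref{eq:state},
\[
\langle\Lambda(y-y_C),\zeta\rangle=\int_0^T\bigl[B(\dot\zeta,\phi)-A(\zeta,\phi)\bigr]dt=\langle m-\bar m,r\rangle .\qedhere
\]
\end{proof}

\section{Discrete formulation}\label{sec:disc}

\subsection{Spatial and space-time discretizations}
Fix $0<s\le1$. As in \cite{KLS}, we assume that the finite element spaces $X_h=\bV_h\times Q_h\subset X$ and the discrete initial value $Y^0\in X_h$ satisfy
\begin{align}
\|q\|_0&\le C\sup_{0\ne\bv\in\bV_h}\frac{b(q,\bv)}{\|\bv\|_1}&&\forall q\in Q_h,\label{eq:infsup-h}\\
\inf_{z_h\in X_h}\|z-z_h\|_1&\le Ch^s\|z\|_{1+s}&&\forall z\in X\cap H^{1+s},\label{eq:approx}\\
\|y_0-Y^0\|_1&\le Ch^s\|y_0\|_{1+s}.\label{eq:init}
\end{align}
The MINI and Taylor--Hood pairs on shape-regular meshes are the usual examples \cite{BF}. No equilibrium condition is imposed on $y_0$ or $Y^0$.

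Let $\Delta t=T/N$, $t_k=k\Delta t$ and $I_k=(t_k,t_{k+1}]$. A sequence $(Z^k)_{k=0}^N$ is identified with the step function equal to $Z^{k+1}$ on $I_k$. For such functions, for continuous $X$-valued functions and for their differences, we set
\[
\tn{e}=\max_{1\le k\le N}\bigl(\|e_u(t_k)\|_1+\|e_p(t_k)\|_0\bigr)+\|e\|_{L^2_tH^1}.
\]
This quantity controls all four state errors in \eqref{eq:main}.

\subsection{Finite element approximation}
The discrete state $Y(m)=(Y^k)$ starts from $Y^0$, and $Y^{k+1}\in X_h$ is defined for $0\le k<N$ by
\begin{equation}\label{eq:scheme}
B(Y^{k+1}-Y^k,z)-\Delta t\,A(Y^{k+1},z)=\int_{I_k}\bigl[(\bff,z_u)+(m,z_p)\bigr]dt\quad\forall z\in X_h.
\end{equation}
This is the dG(0) scheme of \cite{KLS}, with its two equations added. For $g\in L^2_tQ'$, let $Z=S_hg$ be the response of the scheme to the fluid source $g$ alone. That is, $Z^0=0$ and
\begin{equation}\label{eq:Sh}
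B(Z^{k+1}-Z^k,z)-\Delta t\,A(Z^{k+1},z)=\int_{I_k}g(z_p)\,dt\qquad\forall z\in X_h.
\end{equation}
The next lemma is the only discrete stability estimate that we need.

\begin{lemma}\label{lem:stab}
Under \eqref{eq:infsup-h}, problems \eqref{eq:scheme} and \eqref{eq:Sh} are uniquely solvable, and
\[
\tn{S_hg}\le C\|g\|_{L^2_tQ'}.
\]
\end{lemma}

\begin{proof}
Let $Z$ solve \eqref{eq:Sh}. Since $Z^0=0$, the choice $z=(\bv,0)$ gives, for every $k$,
\begin{equation}\label{eq:equil}
\au(Z^k_u,\bv)+b(Z^k_p,\bv)=0\qquad\forall\bv\in\bV_h.
\end{equation}
Taking $\bv=Z_u^k$ and using \eqref{eq:infsup-h}, respectively, we get
\begin{equation}\label{eq:equiv}
\|Z^k_u\|_1\le C\|Z^k_p\|_0,\qquad\|Z^k_p\|_0\le C\|Z^k_u\|_1.
\end{equation}
Now take $z=(0,-Z_p^{k+1})$ in \eqref{eq:Sh}, and use \eqref{eq:equil} at level $k+1$ with $\bv=Z_u^{k+1}-Z_u^k$:
\begin{multline*}
\au(Z_u^{k+1}-Z_u^k,Z_u^{k+1})+s_0(Z_p^{k+1}-Z_p^k,Z_p^{k+1})+\Delta t\|Z_p^{k+1}\|_{a_p}^2\\
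=-\int_{I_k}g(Z_p^{k+1})\,dt
\le\frac12\int_{I_k}\|g\|_{Q'}^2\,dt+\frac{\Delta t}2\|Z_p^{k+1}\|_{a_p}^2 .
\end{multline*}
Any inner product satisfies $2(x-x',x)\ge|x|^2-|x'|^2$. Summing over $k<n$ therefore yields
\begin{equation}\label{eq:energy}
\|Z_u^n\|_{\au}^2+s_0\|Z_p^n\|_0^2+\int_0^{t_n}\|Z_p\|_{a_p}^2\,dt\le\|g\|_{L^2_tQ'}^2,\qquad1\le n\le N.
\end{equation}
Together with \eqref{eq:equiv}, this is the asserted bound. For $g=0$ and $n=1$ it shows that the square matrix of one time step is injective, which proves unique solvability.
\end{proof}

By linearity $Y(m)-Y(m')=S_h(m-m')$, so $m\mapsto Y(m)$ is affine and continuous. The variational discretization \cite{Hinze} minimizes $J(Y(m),m)$ over the same set $\Mad$. As in Theorem~\ref{thm:opt}, there is a unique minimizer $M$, and differentiation at $M$ gives
\begin{equation}\label{eq:vi-h}
\langle\Lambda(Y(M)-y_C),S_h(m-M)\rangle+\gamma\langle M,m-M\rangle\ge0\qquad\forall m\in\Mad.
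\end{equation}

\section{A priori error analysis}\label{sec:err}
In this section \eqref{eq:infsup-h}--\eqref{eq:init} are in force, $y=(\bu,p)=y(\bar m)$ is the optimal state, and $\phi=(\bw,r)$ is its adjoint. We abbreviate
\[
\varepsilon=h^s+\Delta t,\qquad\Hs=H^1(0,T;X\cap H^{1+s}),
\]
where $X\cap H^{1+s}$ carries the norm $\|\cdot\|_{1+s}$. Since $X$ is closed in $H^1$, the regularity hypothesis of \cite{KLS} says exactly that $y,\phi\in\Hs$.

\subsection{Analysis of the auxiliary forward equation}
Define the coupled projection $\Pi:X\to X_h$ (cf.\ \cite{ML,EM}) by
\begin{equation}\label{eq:Pi}
A(z-\Pi z,(0,q))=0,\qquad B(z-\Pi z,(\bv,0))=0\qquad\forall(\bv,q)\in X_h.
\end{equation}
The first equation is a coercive problem for $(\Pi z)_p$, and the second is then a coercive problem for $(\Pi z)_u$. Hence $\Pi$ is a linear projection onto $X_h$, bounded in $H^1$ uniformly in $h$. Since $z-\Pi z=(I-\Pi)(z-z_h)$ for every $z_h\in X_h$, \eqref{eq:approx} gives $\|z-\Pi z\|_1\le Ch^s\|z\|_{1+s}$.

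For $\psi\in\Hs$, let $\psi^-$ and $\psi^+$ be the step functions equal on $I_k$ to $\Pi\psi(t_k)$ and $\Pi\psi(t_{k+1})$, respectively. The fundamental theorem of calculus gives $\|\Pi\psi-\psi^\pm\|_{L^2_tH^1}\le\Delta t\|\Pi\dot\psi\|_{L^2_tH^1}$ and $\max_t\|\psi(t)\|_{1+s}\le C\|\psi\|_{\Hs}$. Therefore
\begin{equation}\label{eq:interp}
\max_{0\le t\le T}\|\psi-\Pi\psi\|_1+\|\dot\psi-\Pi\dot\psi\|_{L^2_tH^1}+\|\psi-\psi^\pm\|_{L^2_tH^1}\le C\varepsilon\|\psi\|_{\Hs}.
\end{equation}

\begin{lemma}\label{lem:state}
If $y\in\Hs$, then for every $m\in L^2_tL^2$,
\[
\tn{y-Y(m)}\le C\bigl(\varepsilon\|y\|_{\Hs}+\|m-\bar m\|\bigr).
\]
\end{lemma}

\begin{proof}
Set $\hat y^k=Y^0+\Pi(y(t_k)-y_0)$. As a step function, $\hat y=y^++(Y^0-\Pi y_0)$, so \eqref{eq:init} and \eqref{eq:interp} give
\begin{equation}\label{eq:yhat}
\tn{y-\hat y}\le C\varepsilon\|y\|_{\Hs}.
\end{equation}
The sequence $\theta=Y(m)-\hat y$ has $\theta^0=0$. Since $\hat y^{k+1}-\hat y^k=\int_{I_k}\Pi\dot y\,dt$, equations \eqref{eq:scheme} and \eqref{eq:state} give, for $z\in X_h$,
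\begin{multline*}
B(\theta^{k+1}-\theta^k,z)-\Delta t\,A(\theta^{k+1},z)\\
=\int_{I_k}\bigl[B(\dot y-\Pi\dot y,z)-A(y-\hat y,z)+(m-\bar m,z_p)\bigr]dt .
\end{multline*}
By \eqref{eq:Pi}, the integrand does not depend on $z_u$. Thus $\theta=S_hg$, where $g(q)$ is the integrand evaluated at $z=(0,q)$, $q\in Q$. By \eqref{eq:interp} and \eqref{eq:yhat},
\[
\|g\|_{L^2_tQ'}\le C\bigl(\varepsilon\|y\|_{\Hs}+\|m-\bar m\|\bigr).
\]
The claim follows from Lemma~\ref{lem:stab}, \eqref{eq:yhat} and the triangle inequality.
\end{proof}

\subsection{Estimates for variational discretization of the control}

\begin{theorem}\label{thm:control}
Assume \eqref{eq:infsup-h}--\eqref{eq:init} and $y,\phi\in\Hs$. Then
\[
\|\bar m-M\|\le C(h^s+\Delta t)\bigl(\|y\|_{\Hs}+\|\phi\|_{\Hs}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\delta=M-\bar m$ and $Z=S_h\delta$, so that $Y(M)=Y(\bar m)+Z$. Add \eqref{eq:vi} with $m=M$ to \eqref{eq:vi-h} with $m=\bar m$, and drop the term $\langle\Lambda Z,Z\rangle\ge0$. This gives
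\[
\gamma\|\delta\|^2\le\langle r,\delta\rangle-\langle\Lambda(Y(\bar m)-y_C),Z\rangle .
\]
By \eqref{eq:adjoint} with $z=Z(t)$, this is the same as
\begin{equation}\label{eq:gap}
\gamma\|\delta\|^2\le\langle\Lambda(y-Y(\bar m)),Z\rangle+\langle r,\delta\rangle+\int_0^T\bigl[B(\dot\phi,Z)+A(\phi,Z)\bigr]dt .
\end{equation}
The sum of the last two terms vanishes when $\phi$ is replaced by its interpolant. Indeed, since $Z^0=0$ and $\phi(T)=0$, a shift of the index gives
\begin{align*}
\sum_{k=0}^{N-1}B(Z^{k+1}-Z^k,\Pi\phi(t_k))
&=\sum_{k=0}^{N-1}B(Z^{k+1},\Pi\phi(t_k)-\Pi\phi(t_{k+1}))\\
&=-\int_0^TB(\Pi\dot\phi,Z)\,dt .
\end{align*}
Hence \eqref{eq:Sh} with $g=\delta$ and $z=\Pi\phi(t_k)$, summed over $k$, reads
\[
0=\langle\phi^-_p,\delta\rangle+\int_0^T\bigl[B(\Pi\dot\phi,Z)+A(\phi^-,Z)\bigr]dt .
\]
Subtracting this identity from \eqref{eq:gap}, we obtain
\begin{multline*}
\gamma\|\delta\|^2\le\langle\Lambda(y-Y(\bar m)),Z\rangle+\langle r-\phi^-_p,\delta\rangle\\
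+\int_0^T\bigl[B(\dot\phi-\Pi\dot\phi,Z)+A(\phi-\phi^-,Z)\bigr]dt .
\end{multline*}
By Lemma~\ref{lem:state} with $m=\bar m$ and by \eqref{eq:interp} with $\psi=\phi$, the right-hand side is at most
\[
C\varepsilon\bigl(\|y\|_{\Hs}+\|\phi\|_{\Hs}\bigr)\bigl(\|\delta\|+\|Z\|_{L^2_tH^1}\bigr).
\]
Finally, $\|Z\|_{L^2_tH^1}\le C\|\delta\|$ by Lemma~\ref{lem:stab}, and the estimate follows.
\end{proof}

\begin{theorem}\label{thm:state}
Assume \eqref{eq:infsup-h}--\eqref{eq:init} and $y,\phi\in\Hs$. Then the discrete optimal state $(U,P)=Y(M)$ satisfies
\begin{multline*}
\max_{1\le k\le N}\bigl(\|\bu(t_k)-U^k\|_1+\|p(t_k)-P^k\|_0\bigr)+\|\bu-U\|_{L^2_tH^1}+\|p-P\|_{L^2_tH^1}\\
\le C(h^s+\Delta t)\bigl(\|y\|_{\Hs}+\|\phi\|_{\Hs}\bigr).
\end{multline*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:state} with $m=M$, and then Theorem~\ref{thm:control}.
\end{proof}

Theorems~\ref{thm:control} and~\ref{thm:state} give \eqref{eq:main} for every $s_0\ge0$, with no relation required between $h$ and $\Delta t$.

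\begin{remark}\label{rem:infsup}
Condition \eqref{eq:infsup-h} entered only through the second inequality of \eqref{eq:equiv}, which served only to bound $\max_k\|Z_p^k\|_0$. The proof of Theorem~\ref{thm:control} does not use that part of $\tn{\cdot}$. Without \eqref{eq:infsup-h}, both theorems therefore remain true once the term $\|p(t_k)-P^k\|_0$ is deleted. If $s_0>0$, then \eqref{eq:energy} controls this term too, with a constant depending on $s_0^{-1}$.
\end{remark}

\section{Conclusions}
We have proved the control and state error estimates of \cite{KLS}, for the same scheme and under the same regularity and approximation hypotheses, from the single energy inequality \eqref{eq:energy}. The translated coupled projection turns the initial error, the consistency error and the control error into one fluid source. The exact adjoint enters only through its interpolation error. Since the scheme is unchanged, we refer to \cite[Section~5]{KLS} for numerical experiments.

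\begin{thebibliography}{99}

\bibitem{BR}
R.~Becker and R.~Rannacher, \emph{An optimal control approach to a posteriori error estimation in finite element methods}, Acta Numer. \textbf{10} (2001), 1--102.

\bibitem{Biot}
M.~A. Biot, \emph{General theory of three-dimensional consolidation}, J. Appl. Phys. \textbf{12} (1941), 155--164.

\bibitem{BS}
L.~Bociu and S.~Strikwerda, \emph{Optimal control in poroelasticity}, Appl. Anal. \textbf{101} (2022), 1774--1796.

\bibitem{Brezis}
H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BF}
F.~Brezzi and M.~Fortin, \emph{Mixed and hybrid finite element methods}, Springer, New York, 1991.

\bibitem{EM}
A.~Ern and S.~Meunier, \emph{A posteriori error analysis of Euler--Galerkin approximations to coupled elliptic-parabolic problems}, ESAIM Math. Model. Numer. Anal. \textbf{43} (2009), 353--375.

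\bibitem{Falk}
R.~S. Falk, \emph{Approximation of a class of optimal control problems with order of convergence estimates}, J. Math. Anal. Appl. \textbf{44} (1973), 28--47.

\bibitem{Hinze}
M.~Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl. \textbf{30} (2005), 45--61.

\bibitem{KLS}
A.~Khan, J.~J. Lee, and H.~Singh, \emph{Distributed optimal control problems governed by poroelasticity equations}, arXiv:2605.30839, 2026.

\bibitem{LeeT}
J.~J. Lee, \emph{Numerical approximation of distributed optimal control problems governed by linear thermo-poroelasticity}, arXiv:2609.24448, 2026.

\bibitem{LeeL}
J.~J. Lee, \emph{Locking-free numerical methods for poroelasticity optimal control problems with minimal regularities}, arXiv:2611.22585, 2026.

\bibitem{MV}
D.~Meidner and B.~Vexler, \emph{A priori error estimates for space-time finite element discretization of parabolic optimal control problems, Parts I and II}, SIAM J. Control Optim. \textbf{47} (2008), 1150--1177 and 1301--1329.

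\bibitem{ML}
M.~A. Murad and A.~F.~D. Loula, \emph{On stability and convergence of finite element approximations of Biot's consolidation problem}, Internat. J. Numer. Methods Engrg. \textbf{37} (1994), 645--667.

\bibitem{RGHZ}
C.~Rodrigo, F.~Gaspar, X.~Hu, and L.~Zikatanov, \emph{Stability and monotonicity for some discretizations of the Biot's model}, arXiv:1504.07150, 2015.

\bibitem{Showalter}
R.~E. Showalter, \emph{Diffusion in poro-elastic media}, J. Math. Anal. Appl. \textbf{251} (2000), 310--340.

\bibitem{Thomee}
V.~Thom\'ee, \emph{Galerkin finite element methods for parabolic problems}, 2nd ed., Springer, Berlin, 2006.

\end{thebibliography}
\end{document}
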